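# A one-recursion proof of concentration for sums with dependent weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Huang stated a concentration inequality for independent sub-Gaussian variables whose weights depend on an estimator in an $\ell_1$-ball. Their proof combines an unbounded McDiarmid inequality, symmetrization and a maximal inequality. We replace these three tools by one recursion, which needs only the first two derivatives of the log-sum-exp function. Both constants improve and become optimal. The original proof relies on a linear representation of the weights that is missing from the statement, and we show that the statement is false for general bounded weights. We prove the inequality under that representation, and extend it to the nonlinear weights of negative binomial regression.

**Keywords:** dependent weights; multiplier processes; sub-Gaussian variables; log-sum-exp function

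**Mathematics Subject Classification:** 60E15, 62J12

## 1. Introduction

Error bounds for penalized estimators in high dimensions often involve a sum of noise variables whose coefficients were fitted to the same data. A useful bound for such a sum should hold at every sample size and grow slowly with the dimension.

Let $Y_1,\dots,Y_n$ be independent centered random variables with finite sub-Gaussian norm
$$\|X\|_{\theta_2}:=\sup_{m\in\mathbb N}\left[\frac{\mathrm EX^{2m}}{(2m-1)!!}\right]^{1/(2m)}.$$
Let $Y_i'$ be an independent copy of $Y_i$, and put
$$\sigma_i^2:=\mathrm EY_i^2,\qquad \kappa_i:=\|Y_i-Y_i'\|_{\theta_2},\qquad V:=\sum_{i=1}^n\sigma_i^2,\qquad K^2:=\sum_{i=1}^n\kappa_i^2 .$$
We exclude the trivial case $V=0$, so $0<2V\le K^2<\infty$. For $r>0$, let $B_r:=\{\theta\in\mathbb R^p:\|\theta\|_1\le r\}$.

Theorem 1 of Zhang and Huang [9] concerns weight functions $w_i$ bounded by one and an estimator $\hat\theta\in B_r$ that may depend on all the $Y_i$. After multiplication by $n$, it asserts that with probability at least $1-\delta$,
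$$\Big|\sum_{i=1}^n w_i(\hat\theta)Y_i\Big|\le 2\sqrt{2V\log(2p)}+4K\sqrt{\log(1/\delta)}. \tag{1.1}$$
Their proof, from its Eq. (3.5) onward, uses the representation
$$w_i(\theta)=a_i^\top\theta\quad\text{with fixed vectors } a_i\in\mathbb R^p,\ \ \|a_i\|_\infty\le 1/r. \tag{1.2}$$
Boundedness does not imply (1.2), and it does not imply (1.1) either (Proposition 1). We therefore take the theorem of [9] to be the implication (1.2) $\Rightarrow$ (1.1).

The strength of (1.1) is that the dimension term contains only the variances. A union bound over the $2p$ vertices of $B_r$ gives $K\sqrt{2\log(2p/\delta)}$. This does not imply (1.1), since $K^2/V$ is unbounded, for example for centered Bernoulli variables with small success probability.

The proof in [9] treats the supremum over $B_r$ in three stages. It concentrates the supremum around its mean by a McDiarmid-type inequality from [10] (see also [7]). It then symmetrizes the mean, and finally applies a conditional maximal inequality. The shortest earlier route that we know uses Kontorovich's Doob martingale argument [5] for the first stage, and still needs a separate bound on the mean.

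Our proof follows one explicit function along the partial sums. Its second derivative gives the variance term, and its first derivative gives the deviation term. No Doob martingale, Rademacher process or maximal inequality is needed, and the mean of the supremum never appears.

The ingredients have known sources. Following a smoothed norm along partial sums is Nemirovski's method; see [2]. The closest work is that of Juditsky and Nemirovski [3], who use this scheme for tail bounds. Their Theorem 2.1 has the shape of (1.1), but its dimension term contains the sub-Gaussian parameters in place of the variances. Our smoothing is the potential of the exponential weights algorithm [1], and Rakhlin and Sridharan [8] derive martingale tail bounds from online algorithms in general. The scalar estimate (3.2) below is the one used in [5]. Our contribution is to combine these ideas into a direct proof of (1.1) with optimal constants.

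Section two states the results and treats the weights arising in count regression. Section three contains the proofs, and section four concludes.

## 2. Concentration for sums with dependent weights

### 2.1. Main results

**Theorem 1.** *[Concentration with dependent weights] Assume (1.2). For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\theta\in B_r}\Big|\sum_{i=1}^n w_i(\theta)Y_i\Big|\le \sqrt{2V\log(2p)}+K\sqrt{2\log(1/\delta)}. \tag{2.1}$$
*In particular, (1.1) holds for every random $\hat\theta\in B_r$.*

The two terms are smaller than those of (1.1) by factors of $2$ and $2\sqrt2$. Since (2.1) is uniform in $\theta$, it also covers $w_i(\theta)=a_i^\top\psi(\theta)$ for any map $\psi$ into $B_r$.

The next result determines exactly when boundedness alone suffices.

**Proposition 1.** *[General bounded weights] Fix $n,p$ and $r$. Inequality (1.1) holds for all $Y_i$ as above, all measurable weights with $|w_i|\le1$, all $\hat\theta\in B_r$ and all $\delta\in(0,1)$ if and only if $n\le 8\log(2p)$. For a given $\delta$, it can fail with probability one whenever*
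$$\sqrt n>\sqrt{8\log(2p)}+\sqrt{32\log(1/\delta)}. \tag{2.2}$$

For example, the statement printed in [9] fails for $p=1$, $\delta=0.05$ and $n=150$.

**Proposition 2.** *[Optimal constants] If Theorem 1 holds with right side $C_1\sqrt{V\log(2p)}+C_2K\sqrt{\log(1/\delta)}$ for absolute constants $C_1,C_2\ge0$, then $C_1\ge\sqrt2$ and $C_2\ge\sqrt2$.*

### 2.2. Applications: Nonlinear weights in GLMs

The motivating weights in [9] do not satisfy (1.2). Consider negative binomial regression with dispersion $\nu$, true coefficient $\beta^*$ and means $\mu_i=e^{X_i^\top\beta^*}$, conditionally on the covariates $X_i$. In the log-likelihood difference between $\beta$ and $\beta^*$, the coefficient of the $i$-th response is $\phi_i(X_i^\top(\beta-\beta^*))$, where
$$\phi_i(t)=t-\log\frac{\nu+\mu_ie^t}{\nu+\mu_i},\qquad \phi_i(0)=0,\qquad \phi_i'(t)=\frac{\nu}{\nu+\mu_ie^t}\in(0,1).$$
The following theorem covers weights of this form, with $a_i=X_i$ and $\theta=\beta-\beta^*$.

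**Theorem 2.** *[Monotone Lipschitz weights] Let $w_i(\theta)=\phi_i(a_i^\top\theta)$, where $\|a_i\|_\infty\le1/r$ and each $\phi_i$ is nondecreasing and 1-Lipschitz with $\phi_i(0)=0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{\theta\in B_r}\Big|\sum_{i=1}^n w_i(\theta)Y_i\Big|\le 2\sqrt{2V\log(2p)}+2K\sqrt{2\log(1/\delta)}. \tag{2.3}$$
*Hence (1.1) holds for these weights too.*

*Without the sub-Gaussian assumption, (2.3) holds with its last term replaced by $2[\Lambda(s)+\log(1/\delta)]/s$, for any fixed $s>0$ such that*
$$\Lambda(s):=\sum_{i=1}^n\log \mathrm E\cosh\big(s(Y_i-Y_i')\big)<\infty .$$

Negative binomial responses require the second form. Their moment generating functions $[1-\mu_i(e^s-1)/\nu]^{-\nu}$ blow up at a finite $s$, so they are not sub-Gaussian, contrary to the assertion in Section 2.2 of [9]. However, $\Lambda(s)$ is finite for all small $s$.

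## 3. Theoretical proofs

### 3.1. Proofs of main results

**Proof of Theorem 1:** Put $b_i:=r(a_i,-a_i)\in[-1,1]^{2p}$ and $S_k:=\sum_{i\le k}b_iY_i$. The left side $M$ of (2.1) is the largest coordinate of $S_n$. Thus, for $\lambda>0$,
$$M\le F(S_n),\qquad\text{where}\quad F(x):=\frac1\lambda\log\sum_{j=1}^{2p}e^{\lambda x_j}.$$

Fix $k$ and $x\in\mathbb R^{2p}$, and let $g(y):=F(x+b_ky)-F(x)$. Then $g'(y)$ and $g''(y)/\lambda$ are the mean and variance of the numbers $b_{kj}\in[-1,1]$ under probabilities proportional to $e^{\lambda(x_j+b_{kj}y)}$. Hence $|g'|\le1$ and $g''\le\lambda$.

The bound on $g''$ gives $g(y)\le g'(0)y+\lambda y^2/2$, so
$$\mathrm Eg(Y_k)\le\lambda\sigma_k^2/2. \tag{3.1}$$
For $s>0$, Jensen's inequality, the symmetry of $g(Y_k)-g(Y_k')$ and the bound on $g'$ give
$$\mathrm Ee^{s[g(Y_k)-\mathrm Eg(Y_k)]}\le \mathrm E\cosh\big(s[g(Y_k)-g(Y_k')]\big)\le \mathrm E\cosh\big(s(Y_k-Y_k')\big)\le e^{s^2\kappa_k^2/2}. \tag{3.2}$$
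The last step compares power series, using $(2m-1)!!/(2m)!=1/(2^mm!)$.

Since $S_{k-1}$ is independent of $Y_k$, we may apply (3.1) and (3.2) at $x=S_{k-1}$. This gives the recursion
$$\mathrm Ee^{sF(S_k)}\le e^{s\lambda\sigma_k^2/2+s^2\kappa_k^2/2}\,\mathrm Ee^{sF(S_{k-1})}.$$
Start from $F(S_0)=\lambda^{-1}\log(2p)$ and choose $\lambda=\sqrt{2\log(2p)/V}$. Then
$$\mathrm Ee^{sM}\le\exp\Big\{s\sqrt{2V\log(2p)}+s^2K^2/2\Big\}. \tag{3.3}$$
Markov's inequality with $s=\sqrt{2\log(1/\delta)}/K$ proves (2.1). $\square$

The main theorem is now proved. The remaining arguments concern only the supplementary results.

**Proof of Proposition 1:** Suppose that $n\le8\log(2p)$. The left side of (1.1) is at most $\sum_i|Y_i|$, whose mean is at most $\sqrt{nV}\le2\sqrt{2V\log(2p)}$. Estimate (3.2) holds for every 1-Lipschitz $g$, including $g(y)=|y|$. By independence and Markov's inequality, $\sum_i|Y_i|$ exceeds its mean by more than $K\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. This proves (1.1).

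For the converse, let the $Y_i$ be uniform on $\{-1,1\}$. We have
$$\mathrm E(Y_i-Y_i')^{2m}=2^{2m-1}\le2^m(2m-1)!!,$$
with equality at $m=1$. Thus $V=n$ and $K^2=2n$.

Choose distinct points $\theta^{\varepsilon}\in B_r$ indexed by $\varepsilon\in\{-1,1\}^n$. Set $w_i(\theta^\varepsilon)=\varepsilon_i$ and $w_i=0$ elsewhere; smooth bumps with disjoint supports would serve equally well. For $\hat\theta:=\theta^{(Y_1,\dots,Y_n)}$, the left side of (1.1) is always $n$. The right side is
$$\sqrt n\,\Big[\sqrt{8\log(2p)}+\sqrt{32\log(1/\delta)}\Big].$$
So (1.1) fails surely under (2.2). If $n>8\log(2p)$, then (2.2) holds for $\delta$ close to one. $\square$

**Proof of Proposition 2:** For $C_1$, let $r=1$ and let $n=p$ be a power of two. Take the $a_i$ to be the rows of a Hadamard matrix and the $Y_i$ to be standard normal. Then $V=n$, $K^2=2n$ and $M=\sqrt n\max_{j\le p}|Z_j|$ for independent standard normal variables $Z_j$. As $p\to\infty$, $\max_j|Z_j|/\sqrt{2\log p}\to1$ in probability. Taking $\delta=1/2$ gives $C_1\ge\sqrt2$.

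For $C_2$, let $n=p=r=a_1=1$ and $Y_1=\xi-q$, where $\xi$ is Bernoulli with mean $q<1/2$. Put $L:=\log(1/(2q))$, so that $\mathrm E(Y_1-Y_1')^{2m}\le e^{-L}$ for all $m\ge1$. Concavity of the logarithm gives
$$\log(2m-1)!!\ge\frac12\int_0^{2m}\log x\,dx=m\log(2m/e).$$
Using $xe^{1-x}\le1$, we obtain
$$K^2\le\sup_{m\ge1}\frac{e^{1-L/m}}{2m}\le\frac1{2L}.$$
Take $\delta=q/2$. Since $M=1-q$ with probability $q>\delta$, the assumed bound forces
$$1-q\le C_1\sqrt{q\log2}+C_2\sqrt{\frac{\log(2/q)}{2L}}.$$
Letting $q\to0$ gives $C_2\ge\sqrt2$. $\square$

**Proof of Theorem 2:** Let $T$ be the left side of (2.3), and put
$$T_\pm:=\sup_{\theta\in B_r}\sum_{i=1}^n\phi_i(a_i^\top\theta)(\pm Y_i).$$
Both are nonnegative because $0\in B_r$, so $T\le T_++T_-$.

Apply Lemma 1 below to $\pm sY_i$, conditionally on the other variables, for $i=1,\dots,n$ in turn. Each application replaces one $\phi_i$ by the identity. Hence $\mathrm Ee^{sT_\pm}\le\mathrm Ee^{sM}$, where $M$ is the linear supremum from Theorem 1.

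If the last inequality of (3.2) is omitted, the recursion gives (3.3) with $\Lambda(s)$ in place of $s^2K^2/2$, without any sub-Gaussian assumption. By the Cauchy–Schwarz inequality,
$$\mathrm Ee^{sT/2}\le\big(\mathrm Ee^{sT_+}\,\mathrm Ee^{sT_-}\big)^{1/2}\le\exp\Big\{s\sqrt{2V\log(2p)}+\Lambda(s)\Big\}.$$
Markov's inequality proves the second assertion. Inequality (2.3) follows from $\Lambda(s)\le s^2K^2/2$ with $s=\sqrt{2\log(1/\delta)}/K$. $\square$

### 3.2. A contraction lemma

The following lemma is used only for Theorem 2. It is a variant of the Ledoux–Talagrand contraction principle (Theorem 4.12 in [6]), in which monotonicity of the function replaces symmetry of the multiplier. See [4] for related comparisons with nonsymmetric multipliers.

**Lemma 1.** *[Monotone contraction] Let $c$ and $t$ be bounded real functions on a nonempty set $\Theta$. Let $\phi$ be nondecreasing and 1-Lipschitz with $\phi(0)=0$. For every centered random variable $Y$,*
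$$\mathrm E\sup_{\Theta}e^{c+\phi(t)Y}\le \mathrm E\sup_{\Theta}e^{c+tY}.$$

**Proof:** Let $Q$ be the law of $Y$. We may assume $h:=\mathrm E\max(Y,0)>0$. Writing $\Delta_y$ for the point mass at $y$, we have the classical decomposition
$$Q=Q(\{0\})\Delta_0+\frac1h\int_{\alpha>0}\int_{\beta<0}(\alpha\Delta_\beta-\beta\Delta_\alpha)\,Q(d\beta)\,Q(d\alpha).$$
Each integrand is a positive measure with mean zero. It therefore suffices to treat a centered $Y$ with two values $\beta<0<\alpha$.

Choose $C$ and $\tau$ so that $\sup_\Theta(c+ty)=C+\tau y$ at $y=\alpha$ and at $y=\beta$. Then $c+(t-\tau)y\le C$ on $\Theta$ for these two values, and hence for every $y\in[\beta,\alpha]$.

At each point of $\Theta$, we have $\phi(t)-\phi(\tau)=\gamma(t-\tau)$ for some $\gamma\in[0,1]$. Since $\gamma Y\in[\beta,\alpha]$, it follows that
$$c+\phi(t)Y\le C+\phi(\tau)Y.$$
The function $u\mapsto\mathrm Ee^{uY}$ is convex with its minimum at zero, and $\phi(\tau)$ lies between $0$ and $\tau$. Therefore
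$$\mathrm E\sup_\Theta e^{c+\phi(t)Y}\le\mathrm Ee^{C+\phi(\tau)Y}\le\mathrm Ee^{C+\tau Y}=\mathrm E\sup_\Theta e^{c+tY}.\qquad\square$$

## 4. Conclusions

Under the representation used in its original proof, the inequality of Zhang and Huang follows from two derivative bounds and one recursion, with the best possible constants. A contraction step extends it to monotone Lipschitz weights. For general bounded weights, the printed statement holds only in the range $n\le8\log(2p)$, so some structure on the weights is necessary in the usual high-dimensional regime $\log p\ll n$.

## References

1. N. Cesa-Bianchi, G. Lugosi, *Prediction, learning, and games*, Cambridge: Cambridge University Press, 2006.
2. L. Dümbgen, S. A. van de Geer, M. C. Veraar, J. A. Wellner, Nemirovski's inequalities revisited, *Amer. Math. Monthly*, **117** (2010), 138–160. arXiv:0807.2245.
3. A. Juditsky, A. S. Nemirovski, Large deviations of vector-valued martingales in 2-smooth normed spaces, arXiv:0809.0813.
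4. E. M. Khribch, B.-E. Chérief-Abdellatif, Convex order under a tail envelope, arXiv:2612.04017.
5. A. Kontorovich, Concentration in unbounded metric spaces and algorithmic stability, *International Conference on Machine Learning*, 2014, 28–36. arXiv:1309.1007.
6. M. Ledoux, M. Talagrand, *Probability in Banach spaces*, Berlin: Springer, 1991.
7. A. Maurer, M. Pontil, Some Hoeffding- and Bernstein-type concentration inequalities, arXiv:2102.06304.
8. A. Rakhlin, K. Sridharan, On equivalence of martingale tail bounds and deterministic regret inequalities, arXiv:1510.03925.
9. H. Zhang, H. Huang, Concentration for multiplier empirical processes with dependent weights, *AIMS Mathematics*, **8** (2023), 28738–28752. https://doi.org/10.3934/math.20231471
10. H. Zhang, X. Lei, Growing-dimensional partially functional linear models: non-asymptotic optimal prediction error, *Phys. Scr.*, **98** (2023), 095216.
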